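# The Exact Worst Case of the Coordinate Descent Method for O-D Matrix Adjustment on Acyclic or Single-Origin Series-Parallel Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The coordinate descent method of Florian and Chen adjusts an O-D matrix to traffic counts while holding the equilibrium path proportions fixed during each step. It may therefore stop away from the optimum of the bilevel least squares problem. We determine the largest possible loss, for the equally weighted objective and continuous, positive, strictly increasing link costs, under two assumptions. The network must remain series-parallel (have no $K_4$ minor) when an edge is added for each O-D pair, and it must be acyclic or have a single origin. With $n$ pairs and $m$ counts, the supremum of the ratio between the objective at a stopping point and its minimum is an explicit combinatorial number. For $n=m$ it is $f_{2n}^2+1$, where $f_k$ is the $k$th Fibonacci number. The supremum is approached on a road with one bottleneck and one bypass, on which the method has only one stopping point. If either assumption on the network is dropped, no bound in terms of $n$ and $m$ holds.

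**Keywords:** O-D matrix adjustment, bilevel programming, worst-case analysis, series-parallel networks.

## 1 Introduction

The adjustment of an origin-destination (O-D) matrix to traffic counts on a congested network is a bilevel problem, since a change in the matrix changes the routes that travellers choose. We refer to it as the MAP. Practical methods neglect this reaction when they compute a step. Spiess (1990) differentiates the objective with the path proportions held constant. Florian and Chen (1992) alternate a descent step for fixed proportions with a new equilibrium assignment, and their Theorem 4 states that an infinite run converges to a local minimum.

It is known that methods of this kind solve a different problem from the one posed. Yang et al. (1992) and Yang (1995) study iterations between estimation and assignment, whose fixed points are Cournot-Nash rather than Stackelberg solutions. Cascetta and Postorino (2001) adopt the fixed point as the estimator, while Lundgren and Peterson (2008) approximate the neglected derivatives. For continuous network design, Marcotte (1986) and Gairing, Harks and Klimm (2017) bound the loss incurred by simple heuristics. We know of no corresponding worst-case analysis of the fixed points of the MAP.

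The loss depends on how equilibrium flows respond to demand. Duffin (1965) shows that series-parallel networks are those in which the directions of the currents do not depend on the resistances. Milchtaich (2006) and Cominetti, Dose and Scarsini (2024) develop related monotonicity results for traffic equilibria. With several O-D pairs, however, monotonicity already fails in the three-link network of Fisk (1979).

This paper gives the exact worst case of the Florian-Chen method on series-parallel networks with any number of O-D pairs, under the two assumptions stated in Section 2. Every stopping point is within a factor $\rho(n,m)$ of the global optimum, whatever the costs, the data and the choice among equilibrium path flows. This factor cannot be reduced by any choice of initial matrix or step length. It is exponential when $n=m$. With ten pairs and ten counts, the only stopping point can have an objective more than $4.5\times10^7$ times the optimum, while the unadjusted matrix is within a factor $101$.

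Section 2 states the model and proves an ordering property of equilibria, which takes the place of monotonicity. Section 3 derives the upper bound, constructs matching instances, and shows that neither assumption can be omitted. Section 4 gives an example that can be checked by hand, and Section 5 concludes.

## 2 Analysis of the MAP on Series-Parallel Networks

Let $R=(V,A)$ be a directed network and $I$ a set of $n\ge1$ O-D pairs. Pair $i$ has origin $o_i$, destination $d_i\ne o_i$ and a nonempty set of paths $K_i$. Each link $a$ has a continuous, positive and strictly increasing cost $s_a(v_a)$. The user equilibrium link flow $v(g)$ is then unique and continuous in the demand $g\ge0$ (Hall, 1978).

Given a reference matrix $\hat g$ and counts $\hat v_a$ on a set $\hat A$ of $m\ge1$ links, the MAP is

$$F^*=\min_{0\le g\le g^{max}}F(g),\qquad F(g)=\frac12\Big[\sum_{i\in I}(g_i-\hat g_i)^2+\sum_{a\in\hat A}(v_a(g)-\hat v_a)^2\Big].\tag{1}$$

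*Equilibrium proportions* at $g$ are probability vectors $(p_k)_{k\in K_i}$, supported on shortest paths for the costs $s(v(g))$, such that the path flows $p_kg_i$ produce $v(g)$. They need not be unique. For $a\in\hat A$, let $P_{ai}\in[0,1]$ be the sum of $p_k$ over the paths of $K_i$ that contain $a$. In place of the gradient of $F$, the method uses

$$w_i=g_i-\hat g_i+\sum_{a\in\hat A}P_{ai}\,(v_a(g)-\hat v_a).\tag{2}$$

It moves $g_i$ towards $g_i^{max}$ if $w_i<0$ and towards $0$ if $w_i>0$. It terminates exactly when

$$w_i\,(g_i'-g_i)\ge0\qquad\text{for all } i\in I \text{ and all } 0\le g'\le g^{max}.\tag{3}$$

We call a feasible $g$ a *stopping point* if (3) holds for some equilibrium proportions at $g$. Equivalently, $g$ solves the least squares problem in which these proportions are held fixed. The definition also covers the limits of the method.

**Proposition 1** *If the method takes the longest step allowed by Lemma 2 of Florian and Chen (1992) and its iterates $g^l$ converge, then their limit is a stopping point.*

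**Proof.** Let $\gamma^l$ be the maximum of $w^l\cdot(g^l-g')$ over feasible $g'$, and let $d^l$ be the direction, so that $w^l\cdot d^l=-\gamma^l$. The step length is $\min\{1,\gamma^l/(\|d^l\|^2+\|P^ld^l\|^2)\}$, and the denominator is bounded by a constant $H$. Hence

$$w^l\cdot(g^l-g^{l+1})\ge\min\{\gamma^l,(\gamma^l)^2/H\},$$

and $\gamma^l\to0$. Along a subsequence the proportions converge. By continuity their limit consists of equilibrium proportions at $\lim g^l$, and it satisfies (3). □

We make two assumptions on the network:

1. The undirected graph with one edge for each link and one edge $o_id_i$ for each pair has no $K_4$ minor.
2. Either $R$ has no directed cycle, or all the pairs have the same origin.

The second alternative in Assumption 2 permits two-way streets. A common destination reduces to it by reversing the links.

Under these assumptions, the flow on a link can still move against the demand of a pair that uses it. The next theorem shows that the changes can nevertheless be arranged in a sequence. Each change of flow is bounded by earlier changes of demand, and each pair is opposed only by earlier links. For a single pair, on any network, the bound $|x_a|\le|x_i|$ is due to Englert, Franke and Olbrich (2010).

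**Theorem 1** *Suppose that Assumptions 1 and 2 hold. For demands $g,g^*\ge0$, put $x_i=g_i-g_i^*$ and $x_a=v_a(g)-v_a(g^*)$. There is a linear order $\prec$ on $I\cup A$ such that*

*(a) $|x_a|\le\sum_{i\in I,\ i\prec a}|x_i|$ for every link $a$;*

*(b) $a\prec i$ whenever $x_ax_i<0$ and $a$ lies on a shortest path of pair $i$ for the costs $s(v(g))$.*

**Proof.** We express flow conservation on a tree and trace the changes along this tree.

*Step 1. The tree.* If $R$ is acyclic, number its nodes in topological order. Otherwise, discard the nodes that cannot be reached from the common origin, whose links carry no flow, and number the others by their distance from the origin under $s(v(g))$. In both cases every path mentioned in (b) visits its nodes in increasing order.

A *2-tree* is obtained from an edge by repeatedly adding a node adjacent to both ends of an existing edge. Every simple graph with at least two nodes and no $K_4$ minor is a spanning subgraph of a 2-tree (Diestel, 2017, Section 7.3). Let $\Gamma$ be such a 2-tree for the graph of Assumption 1, with parallel edges identified. By induction on its construction, $\Gamma$ has no chordless cycle of length four or more, and its triangles span its cycle space.

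Define a matrix $M$ with one row for each edge $[y,z]$ of $\Gamma$, where $y<z$. It has one column for each link, each pair and each triangle of $\Gamma$. The nonzero entries are as follows:

- A link from $y$ to $z$ has $+1$ in row $[y,z]$, and a link from $z$ to $y$ has $-1$ there.
- A pair $i$ has $-1$ in row $[o_i,d_i]$.
- A triangle $y<z'<z$ has $+1$ in row $[y,z]$ and $-1$ in rows $[y,z']$ and $[z',z]$.

Let $\mathcal T$ be the bipartite graph that joins row $e$ to column $j$ when $M_{ej}\ne0$. Each node added to $\Gamma$ attaches one triangle and two new rows to one old row. Links and pairs are leaves. Hence $\mathcal T$ is a tree. Call the direction from $j$ to $e$ *downward* if $M_{ej}=-1$, and the direction from $e$ to $j$ downward if $M_{ej}=+1$.

*Step 2. Paths.* Let $k$ be an increasing path of $R$ from $y$ to $z$, where $[y,z]$ is a row. We claim that:

- the unit vector of $[y,z]$ is the sum of the columns of the links of $k$ and of some triangles whose nodes lie on $k$;
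- each link of $k$ is reached from $[y,z]$ by a downward path of $\mathcal T$.

This is clear for a single link. Otherwise, take a path of $\Gamma$ from $y$ to $z$ with the fewest edges, among those that use only nodes of $k$ and avoid the edge $[y,z]$. With that edge it forms a chordless cycle, hence a triangle $y<z'<z$. The claims follow by using this triangle and applying induction to the two parts of $k$.

In particular, for $a$ and $i$ as in (b), the path of $\mathcal T$ from $i$ to $a$ is downward.

*Step 3. Equilibrium conditions.* We extend $x$ to the triangles and find a vector $\lambda$, indexed by the rows, such that

$$Mx=0,\qquad x_j(M^T\lambda)_j\ge0\ \text{ for triangles } j,\qquad x_a(M^T\lambda)_a>0\ \text{ for links with } x_a\ne0.\tag{4}$$

Suppose first that $R$ is acyclic. Weighting the sums of Step 2 by equilibrium path flows gives $t\ge0$ with $Mt=0$, $t_i=g_i$ and $t_a=v_a(g)$. Let $u_{[y,z]}$ be the smaller of $\sum_a s_a(t_a)$ and the least cost of travel from $y$ to $z$, which may be infinite. Then

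$$(M^Tu)_a\le s_a(t_a),\quad\text{with equality if } t_a>0.\tag{5}$$

For a triangle $j$, the triangle inequality gives $(M^Tu)_j\le0$. Equality holds if $t_j>0$, because its three nodes then lie on a shortest path.

Suppose next that the origin is common. By flow conservation, the link and pair columns, weighted by $v(g)$ and $g$, add up to a circulation in $\Gamma$. This circulation is a linear combination of triangle columns. We again obtain $t$ with $Mt=0$, $t_i=g_i$ and $t_a=v_a(g)$, now with entries of either sign on the triangles. Put $u_{[y,z]}=\pi_z-\pi_y$, where $\pi$ is the least cost of travel from the origin. Then (5) holds, and $(M^Tu)_j=0$ for every triangle.

In either case define $t^*,u^*$ from $g^*$ in the same way, with the same $M$, and put $x=t-t^*$ and $\lambda=u-u^*$. For a triangle,

$$x_j(M^T\lambda)_j=-t_j(M^Tu^*)_j-t_j^*(M^Tu)_j\ge0.$$

For a link, (5) gives $x_a(M^T\lambda)_a\ge x_a\,(s_a(t_a)-s_a(t_a^*))$, which is positive if $x_a\ne0$. This proves (4).

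*Step 4. Tracing a change back to the pairs.* To each link or triangle $j$ with $x_j\ne0$ we assign an adjacent row $e(j)$. We require that, for each row $e$, the numbers $M_{ej}x_j$ with $e(j)=e$ have a common sign $\sigma_e$.

If $\lambda$ is nonzero on some row adjacent to $j$, then by (4) some term $M_{ej}x_j\lambda_e$ is positive. Choose such a row. The sign of $M_{ej}x_j$ is then that of $\lambda_e$. Each remaining $j$ is a triangle, by (4). Root $\mathcal T$ at any row and assign to such a $j$ one of its children. That child has $\lambda_e=0$ and only one parent, so it is assigned to no other column. The requirement is therefore met.

Write $k\Rightarrow j$ if column $k$ is adjacent to $e=e(j)$ and $M_{ek}x_k$ has sign $-\sigma_e$. Row $e$ of $Mx=0$ gives

$$|x_j|\le\sum_{k\Rightarrow j}|x_k|.\tag{6}$$

If $k\Rightarrow j$, then $k\ne j$ and the row $e(j)$ is not assigned to $k$. Thus a *chain* $k_0\Rightarrow k_1\Rightarrow\dots\Rightarrow k_q$ defines a walk

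$$k_0,\ e(k_1),\ k_1,\ \dots,\ e(k_q),\ k_q$$

that never turns back. It is consequently the unique path of $\mathcal T$ between its ends. Repeated substitution in (6) ends at the pairs and counts each of them at most once, so

$$|x_a|\le\sum\{|x_i| : i\in I,\ \text{there is a chain from } i \text{ to } a\}.\tag{7}$$

Moreover, all chains that use an edge $\{e,j\}$ of $\mathcal T$ traverse it in the same direction: from $e$ to $j$ if $e$ is assigned to $j$, and from $j$ to $e$ otherwise.

*Step 5. The order.* On $I\cup A$, draw an arc $i\to a$ when there is a chain from $i$ to $a$, and an arc $a\to i$ when $a$ and $i$ are as in (b). By (7), any topological order of this digraph proves the theorem. It remains to exclude a directed cycle.

A cycle would give a closed walk in $\mathcal T$, made of chains and of upward paths. A closed walk in a tree traverses each of its edges in both directions. Hence every edge of the walk is traversed downward by one of its chains. Since chains agree on directions, all the chains of the walk are entirely downward.

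In a downward step $k,e,j$ of a chain we have $M_{ek}=-1$ and $M_{ej}=1$, so both $x_k$ and $x_j$ have sign $\sigma_e$. Therefore $x_j$ has sign $\sigma_e$ for every edge $\{e,j\}$ of the walk. The walk is connected, so $x$ has the same sign on all its columns. But the cycle contains an arc $a\to i$, for which $x_ax_i<0$. This is a contradiction. □

## 3 The Worst Case of the Method

A linear order on $I\cup\hat A$ defines a word $\omega$, with a letter $\mathsf C$ for each count and a letter $\mathsf D$ for each demand. Let $\alpha(\omega)$ be the number of sets of positions that spell $(\mathsf{CD})^k$ for some $k\ge0$. Let $\beta(\omega)$ be the corresponding number for $(\mathsf{DC})^k$. The empty set is counted in both. Define

$$\rho(n,m)=\max\{\alpha(\omega)\beta(\omega) : \omega\text{ has } n \text{ letters } \mathsf D \text{ and } m \text{ letters } \mathsf C\}.\tag{8}$$

We shall prove that this is the worst-case ratio. We first evaluate it, with $f_0=0$, $f_1=1$ and $f_{k+1}=f_k+f_{k-1}$. The recurrence in the proof is the one familiar from electrical ladder networks (Morgan-Voyce, 1959).

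**Proposition 2** *Let $N=n+m$. Then*

$$\rho(n,m)\le\max\{f_N^2,\ f_{N-1}f_{N+1}\}=\begin{cases}f_N^2+1& N\text{ even},\\ f_N^2& N\text{ odd},\end{cases}\tag{9}$$

*with equality if $|n-m|\le1$. Furthermore,*

$$\Big(\Big\lfloor\frac m{n+1}\Big\rfloor+1\Big)^{2n}\le\rho(n,m)\le\binom{n+m}{n}^2,\tag{10}$$

*so that $\rho(n,m)=\Theta(m^{2n})$ for fixed $n$.*

**Proof.** Read a word from left to right, and record the numbers of subsequences $\mathsf{CDCD}\cdots$ of even length and of odd length. They start at $(1,0)$. A letter $\mathsf C$ adds the first number to the second, and a letter $\mathsf D$ adds the second to the first. By induction, after $k$ letters the larger is at most $f_{k+1}$ and the smaller at most $f_k$. Thus $\alpha\le f_{k+1}$ for words of length $k$, and the recurrence gives $\alpha((\mathsf{CD})^k)=f_{2k+1}$. The same holds for $\beta$ with the letters exchanged.

An initial $\mathsf D$ or a final $\mathsf C$ can be deleted without changing $\alpha$. An initial $\mathsf C$ or a final $\mathsf D$ can be deleted without changing $\beta$. So either one letter is deleted for each of $\alpha$ and $\beta$, or two are deleted for one of them. This gives the inequality in (9), and the identity $f_{N-1}f_{N+1}=f_N^2+(-1)^N$ evaluates the maximum.

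The word $(\mathsf{CD})^k$ has $\alpha\beta=f_{2k+1}f_{2k-1}$. The two alternating words of length $2k+1$ have $\alpha=\beta=f_{2k+1}$. This proves the assertion of equality.

For (10), both $\alpha$ and $\beta$ are at most $\sum_k\binom nk\binom mk=\binom{n+m}n$. Conversely, let the letters $\mathsf D$ separate $n+1$ blocks, each with at least $q=\lfloor m/(n+1)\rfloor$ letters $\mathsf C$. Each $\mathsf D$ may be omitted, or selected together with one letter of the preceding block. Hence $\alpha\ge(q+1)^n$, and likewise $\beta\ge(q+1)^n$. □

Two lemmas of linear algebra connect (8) with the MAP. Let $E$ be the $n\times n$ identity matrix. For $m\times n$ matrices $P$ and $Q$, put

$$\mathcal G(P)=\{(\xi,P\xi):\xi\in\mathbf R^n\},\qquad \kappa(P,Q)=\frac{|\det(E+P^TQ)|}{\sqrt{\det(E+P^TP)\det(E+Q^TQ)}}.$$

The first lemma is a form of the classical relation between oblique projections and angles of subspaces (see Szyld, 2006).

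**Lemma 1** *Let $\kappa=\kappa(P,Q)$. If $r\perp\mathcal G(P)$ and $x\in\mathcal G(Q)$, then $\|r-x\|\ge\kappa\|r\|$. If $P-Q$ has rank at most one and $\kappa<1$, equality holds for some such $r\ne0$ and $x$.*

**Proof.** Let $\Pi$ be the orthogonal projection onto $\mathcal G(P)$. In suitable orthonormal bases, its restriction to $\mathcal G(Q)$ has the matrix

$$(E+P^TP)^{-1/2}(E+P^TQ)(E+Q^TQ)^{-1/2}.$$

Its singular values lie in $[0,1]$ and have product $\kappa$, so $\|\Pi x\|\ge\kappa\|x\|$. Since $r\cdot x=r\cdot(x-\Pi x)$,

$$\|r-x\|^2\ge\|r\|^2-2\sqrt{1-\kappa^2}\,\|r\|\|x\|+\|x\|^2\ge\kappa^2\|r\|^2.$$

If $P-Q$ has rank at most one, the two subspaces share a subspace of dimension $n-1$. The singular values are then $1,\dots,1,\kappa$. Choose a unit vector $x\in\mathcal G(Q)$ with $\|\Pi x\|=\kappa$, and put $r=(x-\Pi x)/(1-\kappa^2)$. Then $r\cdot x=1$ and $\|r\|^2=1/(1-\kappa^2)$, which gives equality. □

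Given an order on $I\cup\hat A$, define $m\times n$ matrices $U$ and $L$ as follows. Put $U_{ai}=1$ if $a\prec i$ and $U_{ai}=0$ otherwise, and put $L_{ai}=1-U_{ai}$.

**Lemma 2** *If $\omega$ is the word of the order, then $\kappa(U,-L)^{-2}=\alpha(\omega)\beta(\omega)$.*

**Proof.** The entry $(U^TL)_{ij}$ counts the links with $j\prec a\prec i$. So $U^TL$ is strictly triangular, and $\det(E-U^TL)=1$.

By the Cauchy-Binet formula, $\det(E+U^TU)$ is the sum of the squares of all minors of $U$, including the empty one. The columns of a $k\times k$ submatrix of $U$ are indicators of initial segments of its rows. Its determinant is $\pm1$ if these segments have lengths $1,\dots,k$, and is zero otherwise. The first case occurs exactly when its rows and columns spell $(\mathsf{CD})^k$. Thus $\det(E+U^TU)=\alpha(\omega)$. In the same way, $\det(E+L^TL)=\beta(\omega)$. □

We can now bound the objective at every stopping point, including those on the boundary of the feasible set.

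**Theorem 2** *Under Assumptions 1 and 2, every stopping point $g$ satisfies*

$$F(g)\le\rho(n,m)\,F^*.$$

*In particular, if $\hat g$ is feasible and reproduces the counts, it is the only stopping point.*

**Proof.** Let $g^*$ be optimal. Let $r$ be the vector on $I\cup\hat A$ with entries $g_i-\hat g_i$ and $v_a(g)-\hat v_a$, and define $r^*$ in the same way from $g^*$. Then $r=r^*+x$, with $x$ as in Theorem 1.

Restrict the order of Theorem 1 to $I\cup\hat A$, and move to the front all links with $r_ax_a\le0$. These links satisfy $|r_a|\le|r_a^*|$. The other links are preceded by the same pairs as before. By Theorem 1(a), in the new order,

$$|r_a|\le|r_a^*|+\sum_{i\prec a}|x_i|,\qquad a\in\hat A.\tag{11}$$

Let $I^+=\{i: r_ix_i>0\}$. Taking $g'=g^*$ in (3) gives $w_ix_i\le0$. For $i\in I^+$, it follows from (2) that

$$|r_i|\le-\operatorname{sign}(x_i)\sum_{a\in\hat A} P_{ai}r_a\le\sum\{|r_a| : P_{ai}>0,\ r_ax_i<0\}.$$

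Every link in the last sum precedes $i$. Indeed, either it was moved to the front, or $r_ax_a>0$, in which case $x_ax_i<0$ and Theorem 1(b) applies. Hence

$$|r_i|\le\sum_{a\prec i}|r_a|,\qquad i\in I^+.\tag{12}$$

Put $\zeta_a=|r_a^*|$ for $a\in\hat A$, $\zeta_i=|r_i^*|$ for $i\in I^+$, and $\zeta_i=|x_i|$ for $i\notin I^+$. Then

$$|x_i|\le\zeta_i+\sum_{a\prec i}|r_a|,\qquad i\in I.\tag{13}$$

Define $X$ and $Y$ recursively along the order by

$$X_i=\zeta_i+(U^TY)_i,\qquad Y_a=\zeta_a+(LX)_a.$$

By (11), (13) and induction, $|x_i|\le X_i$ and $|r_a|\le Y_a$. By (12), $|r_i|\le(U^TY)_i$ for $i\in I^+$.

The vector $(U^TY,-Y)$ is orthogonal to $\mathcal G(U)$. The vector $(X,-LX)$ belongs to $\mathcal G(-L)$. Their difference is $-\zeta$. Lemmas 1 and 2 therefore give

$$\sum_{i\in I^+}r_i^2+\sum_{a\in\hat A}r_a^2\le\|U^TY\|^2+\|Y\|^2\le\rho(n,m)\|\zeta\|^2.$$

For $i\notin I^+$ we have $|r_i^*|=|r_i|+|x_i|$, so $r_i^2+\zeta_i^2\le(r_i^*)^2$. Since $\rho(n,m)\ge1$,

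$$\|r\|^2\le\rho(n,m)\Big(\|\zeta\|^2+\sum_{i\notin I^+}r_i^2\Big)\le\rho(n,m)\|r^*\|^2.$$

This is the required bound. If $\hat g$ is feasible and reproduces the counts, then it is a stopping point and $F^*=0$, so every stopping point equals $\hat g$. □

The bound is already sharp when only one pair has a choice of routes. In the instances below, additional trips through a bottleneck displace the longest trips onto a bypass. This lowers the flows beyond the destination of the additional trips, an effect that fixed proportions do not record.

**Theorem 3** *For all $n,m\ge1$ and $\epsilon>0$, there is an instance with $n$ pairs, $m$ counts, affine costs and positive $\hat g,\hat v$, on an acyclic single-origin network satisfying Assumption 1, such that*

*(a) there is exactly one stopping point $g^0$, and it is not a local minimum of $F$;*

*(b) $F^*>0$ and $F(g^0)\ge(\rho(n,m)-\epsilon)F^*$;*

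*(c) $\hat g$ is feasible and $F(\hat g)\le(1+nm)F^*$.*

**Proof.** Fix a word that attains the maximum in (8), with matrices $U$ and $L$.

*Step 1. The network.* The *main road* is a directed path from the origin. It starts with an uncounted link, the *bottleneck*. It continues with one link for each letter of the word, up to and including the last $\mathsf D$. The link of a letter $\mathsf C$ is counted. The link of the $i$th letter $\mathsf D$ is uncounted and ends at $d_i$.

The *bypass* is a second path from the origin to $d_n$. It consists of an uncounted link, followed by one counted link for each remaining $\mathsf C$. Removing the origin from the graph of Assumption 1 leaves a path, so that graph has no $K_4$ minor.

Let $\tau_a=-1$ for counted links of the main road and $\tau_a=1$ for those of the bypass. If the bypass carries $h$, the counted flows are $Ug+h\tau$.

*Step 2. The costs.* Let $g^0=(1,\dots,1)$, $g^{max}=2g^0$ and $0<\delta<1$. Give the bottleneck slope $1$ and every other link slope $\delta$. Choose positive intercepts so that the two routes of pair $n$ have equal cost when $g=g^0$ and $h=\delta$.

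Excluding the bottleneck, let $\ell$ be the total number of links, and $\ell_i$ the number on the main road up to $d_i$. On a small ball $B$ about $g^0$, interior to the feasible set, both routes are used. Equating their costs gives

$$h(g)=\delta+b\cdot(g-g^0),\qquad b_i=\frac{1+\delta\ell_i}{1+\delta\ell}.$$

On $B$ the counted flows are therefore affine in $g$. Their derivative $Q$ and the matrix of proportions $P(g)$ are

$$Q=U+\tau b^T,\qquad P(g)=U+\frac{h(g)}{g_n}\,\tau\,(0,\dots,0,1).$$

Put $P=P(g^0)$, and note that $P-Q$ has rank at most one.

As $\delta\to0$, we have $P\to U$ and $Q\to U+\tau(1,\dots,1)$. The latter matrix equals $-L$ on the rows of the main road. It equals $L$ on the rows of the bypass, where $U$ vanishes, and this difference of sign does not affect $\kappa$. By Lemma 2,

$$\kappa(P,Q)^{-2}\longrightarrow\rho(n,m)\ge2.$$

Fix $\delta$ so that $\kappa=\kappa(P,Q)$ satisfies $0<\kappa<1$ and $\kappa^{-2}\ge\rho(n,m)-\epsilon$.

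*Step 3. The data.* Take $r=(r_I,r_{\hat A})\ne0$ and $x=(x_I,Qx_I)$ with equality in Lemma 1. For small $\eta>0$, put

$$\hat g=g^0-\eta r_I,\qquad \hat v_a=v_a(g^0)-\eta r_a\quad(a\in\hat A).$$

These data are positive, and $\hat g$ is feasible. Since $r_I+P^Tr_{\hat A}=0$, the matrix $g^0$ is a stopping point.

The matrix $g^0-\eta x_I$ lies in $B$ and has residual vector $\eta(r-x)$. Hence

$$F(g^0-\eta x_I)=\kappa^2F(g^0),\qquad F(g^0)=\tfrac12\eta^2\|r\|^2>0.$$

As $F$ is convex on $B$, the point $g^0$ is not a local minimum. The inequality in (b) follows, and Theorem 2 gives $F^*>0$.

*Step 4. Uniqueness.* By Theorem 2, every stopping point $g$ satisfies

$$\|g-\hat g\|^2\le2F(g)\le\rho(n,m)\,\eta^2\|r\|^2.$$

Thus $\|g-g^0\|=O(\eta)$, with a constant independent of $g$. For small $\eta$ this puts $g$ in $B$, where (3) means $w=0$. Since $P(g)$ is Lipschitz near $g^0$,

$$\begin{aligned}0=w&=(E+P(g)^TQ)(g-g^0)+\eta\,(P(g)-P)^Tr_{\hat A}\\&=(E+P^TQ)(g-g^0)+O(\eta\|g-g^0\|).\end{aligned}$$

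The matrix $E+P^TQ$ is invertible because $\kappa>0$. For small $\eta$ we conclude that $g=g^0$, which completes (a).

*Step 5. The reference matrix.* Let $r^*$ be the residual vector at an optimum. Theorem 1(a) gives $|v_a(\hat g)-\hat v_a|\le|r_a^*|+\sum_i|r_i^*|$. Therefore

$$\sqrt{2F(\hat g)}\le\|r^*_{\hat A}\|+\sqrt{nm}\,\|r_I^*\|\le\sqrt{1+nm}\,\|r^*\|,$$

which is (c). □

On these instances, no initial matrix and no step length rule can make the method terminate anywhere but at $g^0$. By Proposition 1, the method with the longest step cannot converge to a local minimum either.

Finally, we show that both assumptions are needed for a bound that does not depend on the costs.

**Proposition 3** *The ratio $F(g)/F^*$ at stopping points is unbounded on acyclic networks with $n=m=1$ for which the graph of Assumption 1 is $K_4$. It is also unbounded on networks with $n=3$ and $m=1$ that satisfy Assumption 1 but not Assumption 2.*

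**Proof.** In both examples $\theta>0$ is a parameter and all upper bounds on demand equal $3$.

*Case 1.* Take the network of Braess (1968), with one pair $(o,d)$ and costs

$$s_{oy}=s_{zd}=1+\theta v,\qquad s_{oz}=s_{yd}=\theta+3+v,\qquad s_{yz}=1+v.$$

Count the link $yz$, and let $\hat g=2$ and $\hat v=0$. At $g=1$ all the flow follows $o,y,z,d$. Thus $w=-1+1=0$ and $F(1)=1$. At $g=2$ the counted flow is $4/(\theta+3)$, so $F^*\le8/(\theta+3)^2$.

*Case 2.* Take the directed cycle $0\to1\to2\to3\to0$, with two additional links $3\to2$ and $0\to3$. The pairs are $(2,1)$, $(3,2)$ and $(0,3)$. The graph of Assumption 1 is a cycle with parallel edges. Let

$$s_{01}=s_{12}=1+v,\qquad s_{23}=s_{30}=1+\theta v,\qquad s_{32}=s_{03}=2\theta+3+v.$$

Count the link $0\to1$, and let $\hat g=(1,2,2)$ and $\hat v=3$.

At $g=(2,2,2)$ the last two pairs use only their direct links, and each of their routes costs $2\theta+5$. The counted flow is $2$ and $P=(1,0,0)$. Thus $w=0$ and $F(g)=1$. At $\hat g$, each of these two pairs sends $(\theta+1)/(\theta+5)$ around the cycle. The counted flow is then $3-8/(\theta+5)$, so $F^*\le32/(\theta+5)^2$.

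In both cases, let $\theta\to\infty$. □

## 4 A Numerical Example

We illustrate the construction for $n=m=3$. To obtain round numbers we take the limiting case $\delta=0$, in which only the bottleneck has a flow dependent cost. We also merge links that carry equal flows. The equilibrium link flows remain unique, and the assertions below are verified directly.

The main road is $0\to1\to2\to3$, with costs $4+v/100$, $5$ and $5$. The bypass $0\to3$ has cost $20$, so it comes into use when the first link carries $600$. The pairs are $(0,1)$, $(0,2)$ and $(0,3)$, each with upper bound $1000$. The three links of the main road are counted, and

$$\hat g=(205,215,240),\qquad \hat v=(595,390,175).$$

| matrix | demands | counted flows | bypass flow | $F$ |
|---|---|---|---|---|
| reference matrix | (205, 215, 240) | (600, 395, 180) | 60 | 37.5 |
| stopping point | (200, 200, 200) | (600, 400, 200) | 0 | 1300 |
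| a better matrix | (208, 216, 240) | (600, 392, 176) | 64 | 20 |

Table 1: Three matrices and their objective values.

At $(200,200,200)$ the demand residuals are $(-5,-15,-40)$ and the count residuals are $(5,10,25)$, so $w=0$. There is no other stopping point, as three cases show.

1. If $g_1+g_2\ge600$, then $w_1\ge g_1-200$ and $w_2\ge2g_2-600$. Condition (3) would give $g_1+g_2\le500$.
2. If $g_1+g_2<600$ and $g_1+g_2+g_3\le600$, all trips use the main road. Then $w$ is the gradient of a strictly convex quadratic whose minimizer is $(200,200,200)$.
3. If $g_1+g_2<600<g_1+g_2+g_3$, condition (3) gives successively $g_1=200$ and $g_2=200$. Then $g_3>200$ and $w_3=(g_3-200)(g_3-40)/g_3>0$, which violates (3).

The ratio $1300/20=65$ equals $\rho(3,3)=f_6^2+1$. The adjustment improves the fit of none of the counts, and it multiplies the objective of the reference matrix by more than $34$.

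## 5 Conclusion

Under Assumptions 1 and 2, the worst-case loss from holding the path proportions fixed in problem (1) is exactly the factor $\rho(n,m)$. Because this factor is finite, exact data admit no false stopping point on these networks. Because it is exponential for $n=m$, small inconsistencies in the data can be amplified greatly, even on a road with one bypass. The stopping point in these instances is unique, so a better guarantee at termination requires a stopping test other than (3).

The instances of Theorem 3 use links whose slopes are very small compared with that of the bottleneck. We have not determined the worst case when the ratios of the slopes are bounded. We have also not shown that the iterates converge. Finally, Proposition 3 shows that Assumption 1 describes the largest minor-closed class on which a bound of this kind holds, but individual networks outside the class may still admit one. Their characterization remains open.

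## References

[1] Braess, D. (1968), Über ein Paradoxon aus der Verkehrsplanung, *Unternehmensforschung* 12, 258-268.

[2] Cascetta, E. and M.N. Postorino (2001), Fixed Point Approaches to the Estimation of O/D Matrices Using Traffic Counts on Congested Networks, *Transportation Science* 35, 134-147.

[3] Cominetti, R., V. Dose and M. Scarsini (2024), Monotonicity of Equilibria in Nonatomic Congestion Games, *European Journal of Operational Research* 316, 754-766.

[4] Diestel, R. (2017), *Graph Theory*, 5th edition, Springer.

[5] Duffin, R.J. (1965), Topology of Series-Parallel Networks, *Journal of Mathematical Analysis and Applications* 10, 303-318.

[6] Englert, M., T. Franke and L. Olbrich (2010), Sensitivity of Wardrop Equilibria, *Theory of Computing Systems* 47, 3-14.

[7] Florian, M. and Y. Chen (1992), A Coordinate Descent Method for the Bilevel O-D Matrix Adjustment Problem, *Publication No. 807, CRT, Université de Montréal*.

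[8] Gairing, M., T. Harks and M. Klimm (2017), Complexity and Approximation of the Continuous Network Design Problem, *SIAM Journal on Optimization* 27, 1554-1582.

[9] Hall, M.A. (1978), Properties of the Equilibrium State in Transportation Networks, *Transportation Science* 12, 208-216.

[10] Lundgren, J.T. and A. Peterson (2008), A Heuristic for the Bilevel Origin-Destination-Matrix Estimation Problem, *Transportation Research B* 42, 339-354.

[11] Marcotte, P. (1986), Network Design Problem with Congestion Effects: A Case of Bilevel Programming, *Mathematical Programming* 34, 142-162.

[12] Milchtaich, I. (2006), Network Topology and the Efficiency of Equilibrium, *Games and Economic Behavior* 57, 321-346.

[13] Morgan-Voyce, A.M. (1959), Ladder-Network Analysis Using Fibonacci Numbers, *IRE Transactions on Circuit Theory* 6, 321-322.

[14] Spiess, H. (1990), A Gradient Approach for the O-D Matrix Adjustment Problem, *Publication No. 693, CRT, Université de Montréal*.

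[15] Szyld, D.B. (2006), The Many Proofs of an Identity on the Norm of Oblique Projections, *Numerical Algorithms* 42, 309-323.

[16] Yang, H. (1995), Heuristic Algorithms for the Bilevel Origin-Destination Matrix Estimation Problem, *Transportation Research B* 29, 231-242.

[17] Yang, H., T. Sasaki, Y. Iida and Y. Asakura (1992), Estimation of Origin-Destination Matrices from Link Traffic Counts on Congested Networks, *Transportation Research B* 26, 417-434.
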